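\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\pomdp}{\textsc{Pomdp}}
\newcommand{\dpomdp}{\textsc{Det-Pomdp}}
\newcommand{\mdp}{\textsc{Mdp}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
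\DeclareMathOperator{\supp}{supp}

\title{Minimality of Dynamic Programming on Beliefs\\
for Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Partially Observed Markov Decision Process (\pomdp) is usually solved by turning it into a
fully observed one whose states are beliefs. Accordingly, \citet{littman} and
\citet{vessaire} bound the complexity of Deterministic \pomdp s by counting reachable
beliefs. Such counts leave open that other states, or a decomposition, might do much better.
In this paper, we prove converse bounds that hold model by model. We allow any finite system
of Bellman equations that returns the optimal value for all cost tables, whether or not its
states have a meaning for the process. If the observation is a function of the state, and the
process is unobserved or can be stopped, then no such system saves a single comparison over
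Dynamic Programming on beliefs. For a Deterministic \pomdp\ with at least two admissible
controls and with costs that may depend on the initial state, no stopping is needed: the
saving is at most a factor equal to the number of initial states. This last result requires
determinism. We give a four-state \pomdp\ with horizon $T$ for which beliefs take $2^T-1$
comparisons and another system takes $2T^2-1$.
\end{abstract}

\section{Introduction}

In a Markov Decision Process (\mdp), a decision-maker sees the state of a system, picks a
control and pays a cost, after which the state moves. Dynamic Programming \citep{bellman}
solves such a problem with one minimization for each time and each state.

When the state is hidden, one faces a Partially Observed Markov Decision Process (\pomdp).
Since \citet{astrom}, the standard remedy has been to build an \mdp\ whose states are the
beliefs, that is, the conditional distributions of the hidden state. This \mdp\ can be
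exponentially large, and much work goes into finding models where it is not. For
Deterministic \pomdp s (\dpomdp s), studied by \citet{littman} and \citet{bonet}, at most
$(1+n)^n$ beliefs are reachable when there are $n$ states. \citet{vessaire} lower this bound
to $(1+n)^s$, where $s$ is the size of the support of the initial belief, and to $2^sn$ for
their class of Separated \dpomdp s. Covering numbers of the reachable beliefs play a similar
role for approximate solutions \citep{hsu}.

These results bound the work of one method. They do not say whether the number of beliefs is
a feature of the problem. One could run the recursion forward, treat the times in another
order, split the state into components, or invent an auxiliary \mdp\ unrelated to the
information of the decision-maker. The theory of information states
\citep{striebel,subramanian} does not cover these possibilities, as it deals with functions
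of the history. Hardness results \citep{papadimitriou,littman,bonet,golowich} concern the
worst model of a class, and give lower bounds only under complexity conjectures.

Unconditional lower bounds for Dynamic Programming are known in combinatorial optimization,
where algorithms are modeled by $(\min,+)$ circuits \citep{schnorr,jerrum,jukna}. Closest in
spirit to our question, \citet{korhonen} proves that treewidth determines the size of such
circuits for independent sets, up to a polynomial, in each graph of bounded degree.
Stochastic control also takes expectations, which calls for multiplication by positive
constants, and then much less is known. \citet{hertrichloho} bound the size of the resulting
circuits from below by extension complexity. \citet{hertrichstargalla} obtain exponential
bounds for assignments and for directed spanning trees, without matching upper bounds.
\citet{valerdi} and \citet{bakaev} bound their depth.

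In this paper, we allow all these circuits, and Bellman equations with cycles as well. For
every model in a large class of \pomdp s, we determine the least number of comparisons
exactly: it is the number made by Dynamic Programming on the reachable beliefs. In
particular, no \mdp\ with the same value for all costs is smaller than the belief \mdp.

\medskip

Here is the plan. Sect.~\ref{sec:formulation} formulates \pomdp s and the algorithms that we
consider. Sect.~\ref{sec:exact} states the exact result and presents the tool behind it.
Sect.~\ref{sec:det} treats \dpomdp s that cannot be stopped, and shows that the stochastic
case differs. Sect.~\ref{sec:applications} gives two applications. The postponed proofs are
gathered in Appendix~\ref{sec:appendix}.

Our principal contribution is Theorem~\ref{th:exact}, the minimality of the belief \mdp\ for
\pomdp s, deterministic or not, that are unobserved or that can be stopped, reset or
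inspected. It rests on a lifting argument for polytopes (Theorem~\ref{th:lifting}).
Theorem~\ref{th:det} gives minimality up to a factor $s$ for \dpomdp s without such a
control, and Theorem~\ref{th:gap} shows that, without determinism, the gap can be
exponential. As a consequence, the bound of \citet{vessaire} for Separated \dpomdp s cannot
be improved by any other Dynamic Programming scheme (Proposition~\ref{pr:separated}).

\section{Formulation of \pomdp s and of Dynamic Programming algorithms}
\label{sec:formulation}

We start with the data of a \pomdp, continue with the recursion on beliefs, and end with the
algorithms to which we compare it. We write $\ic{j,k}=\{j,\dots,k\}$.

\paragraph{Ingredients of a \pomdp.}
A \pomdp\ is a tuple
\[
\cD=\bigl(\TT,\XX,\UU,\OO,\{\UU^{\mathrm{ad}}_t\}_{t\in\TT},\{\kappa_t\}_{t\in\TT},b_0\bigr).
\]
Here $\TT=\ic{0,T-1}$ is the set of decision times, and $\XX$, $\UU$, $\OO$ are finite sets
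of states, controls and observations. The controls allowed in state $x$ at time $t$ form the
set $\UU^{\mathrm{ad}}_t(x)\subset\UU$. Under control $u$, the system moves from $x$ to $y$
and emits $o$ with probability $\kappa_t(y,o\mid x,u)$. The distribution $b_0$ on $\XX$ is
the belief held when the first decision is taken. Throughout, we set
\[
S=\supp(b_0),\qquad s=|S|.
\]
The model is a \emph{\dpomdp} if every $\kappa_t(\cdot\mid x,u)$ is a Dirac measure. We then
denote the next state by $\varphi_t(x,u)$.

The costs are not part of $\cD$. They form a \emph{cost table}
$L=(L_t(x,u))\in\RR^{\TT\times\XX\times\UU}$, which is the input of the algorithms below. The
decision-maker minimizes the expectation of $\sum_tL_t(x_t,u_t)$, each control being a
function of past observations and controls. A final cost can be absorbed in $L_{T-1}$.

\paragraph{Dynamic Programming on beliefs.}
For a belief $b$, let $\UU_t(b)=\bigcap_{x\in\supp(b)}\UU^{\mathrm{ad}}_t(x)$ and
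\[
Q_t(b,u,o)=\sum_{x,y}b(x)\kappa_t(y,o\mid x,u),\qquad
\theta_t(b,u,o)(y)=\frac{\sum_xb(x)\kappa_t(y,o\mid x,u)}{Q_t(b,u,o)}.
\]
The \emph{successors} of $(t,b,u)$ are the beliefs $\theta_t(b,u,o)$ with $Q_t(b,u,o)>0$. We
denote by $q_t(b'\mid b,u)$ the total probability of the observations that lead to $b'$. The
sets of \emph{reachable beliefs} start from $\cR_0=\{b_0\}$, and $\cR_{t+1}$ consists of the
successors of all $(t,b,u)$ with $b\in\cR_t$ and $u\in\UU_t(b)$. The following assumption is
always in force.

\begin{assumption}[No dead end]
For all $t\in\TT$ and $b\in\cR_t$, the set $\UU_t(b)$ is not empty.
\end{assumption}

The optimal value is $\cV(L)=V_0(b_0)$, where $V_T=0$ and
\begin{equation}\label{eq:dp}
V_t(b)=\min_{u\in\UU_t(b)}\Bigl(\sum_xb(x)L_t(x,u)+\sum_{b'}q_t(b'\mid b,u)V_{t+1}(b')\Bigr),
\qquad b\in\cR_t
\end{equation}
(see \citealp{astrom}, and \citealp{vessaire}, for admissibility constraints). A minimum of
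$k$ terms takes $k-1$ comparisons. Hence the number of comparisons in~\eqref{eq:dp} is
\begin{equation}\label{eq:N}
N(\cD)=\sum_{t\in\TT}\sum_{b\in\cR_t}\bigl(|\UU_t(b)|-1\bigr).
\end{equation}

\paragraph{General Dynamic Programming algorithms.}
We keep the form of Equation~\eqref{eq:dp} and forget its interpretation.

\begin{definition}\label{def:system}
A \emph{Bellman system} with input $L\in\RR^d$ consists of a finite set $\GG$ with a root
$g_0$, finite nonempty sets $\Act_g$ for $g\in\GG$, affine functions $c_{g,a}:\RR^d\to\RR$
and numbers $p_{g,a,h}\ge0$. Its equations are
\begin{equation}\label{eq:system}
W_g=\min_{a\in\Act_g}\Bigl(c_{g,a}(L)+\sum_{h\in\GG}p_{g,a,h}W_h\Bigr),\qquad g\in\GG.
\end{equation}
A \emph{selector} $\sigma$ picks an action $\sigma(g)\in\Act_g$ for each $g$. We require each
matrix $p^\sigma=(p_{g,\sigma(g),h})_{g,h}$ to have spectral radius less than one, so
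that~\eqref{eq:system} has a unique solution $W(L)$ (Lemma~\ref{lem:solution}). The
\emph{size} of the system is $\sum_g(|\Act_g|-1)$.
\end{definition}

\begin{definition}
A Bellman system \emph{solves} $\cD$ if $W_{g_0}(L)=\cV(L)$ for every cost table $L$ with
entries in $[0,1]$. We denote by $C(\cD)$ the least size of such a system.
\end{definition}

The system may depend on $\cD$ in any way, and additions and multiplications are free.
Definition~\ref{def:system} covers every finite \mdp, with a finite horizon or a discount,
whose costs are affine in $L$ and whose transitions do not depend on $L$. It also covers
every circuit that starts from affine functions of $L$ and uses sums, positive scalings and
binary minima: take one $g$ for each gate, so that the size is the number of minima. Up to
exchanging $\min$ and $\max$, these include the scalar tropical circuits and the input-convex
maxout networks of \citet{hertrichstargalla}.

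Equation~\eqref{eq:dp} is a Bellman system, so that $C(\cD)\le N(\cD)$.

\section{Complexity analysis of Dynamic Programming for \pomdp s}
\label{sec:exact}

In \S\ref{sec:statement}, we state when $C(\cD)=N(\cD)$. In \S\ref{sec:lifting}, we translate
the question into geometry and present the argument that answers it.

\subsection{Exact complexity of Dynamic Programming}
\label{sec:statement}

\begin{definition}
A \pomdp\ has \emph{recorded observations} if there are mappings $\beta_t:\XX\to\OO$ such
that $\kappa_{t-1}(y,o\mid x,u)=0$ unless $o=\beta_t(y)$. For $t\ge1$, the mapping $\beta_t$
is then constant on the support of each $b\in\cR_t$, and we call its value the \emph{label}
of $b$. We give $b_0$ an arbitrary label.

A control $u\in\UU_t(b)$ is \emph{resolving} at $(t,b)$ if $t=T-1$, or if each successor of
$(t,b,u)$ is the only belief in $\cR_{t+1}$ with its label.
\end{definition}

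Any \pomdp\ acquires recorded observations when the last observation is appended to the
state. This amounts to letting the costs depend on that observation. Resolving controls are
common in applications. They include stopping the process, replacing the system by a new one,
and inspecting it perfectly, provided that their outcomes are reported by observations of
their own.

\begin{theorem}\label{th:exact}
Let $\cD$ be a \pomdp\ with recorded observations. Suppose that
\begin{itemize}
\item[(i)] either $\cD$ is unobserved, that is, $|\OO|=1$,
\item[(ii)] or there is a resolving control at every $(t,b)$ with $t\in\TT$ and $b\in\cR_t$.
\end{itemize}
Then $C(\cD)=N(\cD)$.
\end{theorem}

\begin{proof}
We outline the argument at the end of \S\ref{sec:lifting} and give it in full in
Appendix~\ref{app:exact}.
\end{proof}

No genericity is assumed, either of the transitions or of the initial belief. Note also that
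the input has only $T|\XX||\UU|$ entries, whereas $N(\cD)$ can be exponential in $T$.

Given any \pomdp\ $\cD$, let $\cD^{\mathrm{stop}}$ be obtained by appending the last
observation to the state (an arbitrary one at time $0$) and adding a stopping control. This
control is always admissible. It leads to a new state $\dagger$, which has its own
observation and admits no other control.

\begin{corollary}\label{cor:stop}
For every \pomdp\ $\cD$, with reachable beliefs $\cR_t$, we have
\[
\sum_{t\in\TT}|\cR_t|\;\le\;C(\cD^{\mathrm{stop}})\;\le\;|\UU||\OO|\sum_{t\in\TT}|\cR_t|.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:exact} applies to $\cD^{\mathrm{stop}}$. The belief $\delta_\dagger$
contributes nothing to~\eqref{eq:N}. The other beliefs have the form $b\otimes\delta_o$, and
each $b\in\cR_t$ occurs with between $1$ and $|\OO|$ values of $o$. Each of them contributes
$|\UU_t(b)|\in\ic{1,|\UU|}$.
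\end{proof}

The right-hand side has the form of the operation count from which \citet{vessaire} derive
their complexity bounds. Once stopping is allowed, that count is thus a lower bound too, up
to the factor $|\UU||\OO|$.

\subsection{Lifting Bellman systems to flows on beliefs}
\label{sec:lifting}

We call \emph{nodes} the pairs $(t,b)$ with $t\in\TT$ and $b\in\cR_t$, and \emph{arcs} the
triples $(t,b,u)$ with moreover $u\in\UU_t(b)$. A \emph{flow} is a nonnegative function $z$
on the arcs such that
\begin{equation}\label{eq:flow}
\sum_uz(0,b_0,u)=1,\qquad
\sum_uz(t+1,b',u)=\sum_{b,u}q_t(b'\mid b,u)\,z(t,b,u)
\end{equation}
at all nodes $(t+1,b')$. A flow has total mass one at each time. A \emph{circulation} is a
function of any sign that satisfies~\eqref{eq:flow} with $0$ in place of $1$. Functions on
arcs are extended by zero to other triples.

A \emph{policy} $\pi$ chooses one arc at each node. Its flow $z^\pi$ is the unique flow
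carried by these arcs. The policy \emph{visits} the nodes where this flow is positive. We set
\[
(Mz)(t,x,u)=\sum_{b\in\cR_t}b(x)\,z(t,b,u),\qquad
P^{\cD}=\{Mz : z\text{ is a flow}\},\qquad v^\pi=Mz^\pi.
\]
The polytope $P^{\cD}$ is the set of occupation measures of the \pomdp, and
\begin{equation}\label{eq:support}
\cV(L)=\min_{v\in P^{\cD}}\ip{L}{v}.
\end{equation}
Indeed, \eqref{eq:dp} gives one inequality for each arc. Summing them with the weights
$z(t,b,u)$ yields $\cV(L)\le\ip{L}{Mz}$, with equality for the flow of a minimizing policy.

We say that a Bellman system \emph{represents} a polytope $P\subset\RR^d$ if
$W_{g_0}(L)=\min_{v\in P}\ip{L}{v}$ in a neighborhood of some $L^0$ such that
$\ip{L^0}{\cdot}$ is constant on $P$. A system that solves $\cD$ represents $P^{\cD}$: take
all the entries of $L^0$ equal to $1/2$. For $v,v'\in P$, we define
\[
E(v,v')=\Bigl\{\eta\in\RR^d : \tfrac12(v+v')\pm\varepsilon\eta\in P
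\text{ for some }\varepsilon>0\Bigr\}.
\]
This is the direction space of the smallest face that contains $v$ and $v'$.

\begin{theorem}\label{th:lifting}
Let $(v_k)_{k\in K}$ be a finite nonempty family of vertices of a polytope $P\subset\RR^d$,
and let $(z_k)_{k\in K}$ be points of $\RR^n$. Let $\Phi:\RR^d\to\RR^m$ and
$\Psi:\RR^n\to\RR^m$ be linear, and let $Z_{kl}=Z_{lk}$ be subspaces of $\RR^n$. Suppose
that, for all $j,k,l\in K$, distinct or not,
\begin{itemize}
\item[(H1)] $\Phi v_k=\Psi z_k$ and $z_k-z_l\in Z_{kl}$,
\item[(H2)] $\Phi\bigl(E(v_k,v_l)\bigr)\subset\Psi(Z_{kl})$,
\item[(H3)] $\Psi$ is injective on $Z_{jk}+Z_{kl}+Z_{lj}$.
\end{itemize}
Then the size of every Bellman system that represents $P$ is at least the dimension of the
affine hull of $\{z_k\}_{k\in K}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:systems}.
\end{proof}

The hypotheses involve three indices at a time, while the conclusion can far exceed $d$. The
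idea is as follows. Each vertex $v_k$ is produced by a selector. When two selectors reach the
same $g$, their continuations from $g$ can be exchanged, so these continuations differ by an
element of $E(v_k,v_l)$. By (H2), this difference can be lifted to $\RR^n$. By (H3), all the
lifts fit together. The same system, with new costs, then produces the points $z_k$, and a
dimension count concludes.

Exchange arguments are classical for monotone circuits \citep{schnorr,jerrum}. The use of
triangles to rigidify Minkowski summands goes back to \citet{shephard}. With it,
\citet{valerdi} shows that $r$ pairwise adjacent vertices force circuit depth
$\lceil\log_2r\rceil$. Such families of vertices also give lower bounds for a class of
decision trees \citep{bondarenko}. For them, Theorem~\ref{th:lifting} takes the following
form.

\begin{corollary}\label{cor:clique}
If $P$ has $r$ pairwise adjacent vertices, then every Bellman system that represents $P$ has
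size at least $r-1$.
\end{corollary}

\begin{proof}
Let $(z_k)$ be the canonical basis of $\RR^r$. Take $\Psi z_k=v_k$, $\Phi=\mathrm{id}$ and
$Z_{kl}=\RR(z_k-z_l)$. Adjacency gives (H2). Three distinct vertices are never collinear,
which gives (H3).
\end{proof}

For instance, all $2^n$ vertices of the Boolean quadric polytope are pairwise adjacent
\citep{padberg}. Minimizing a quadratic function over $\{0,1\}^n$ by a Bellman system thus
takes exactly $2^n-1$ comparisons. The occupation measures of the policies below need not be
adjacent, which is why we require the general statement.

\begin{proof}[Outline of the proof of Theorem~\ref{th:exact}]
Call a policy \emph{thin} if, at each time, the beliefs it visits have distinct labels. Two
thin policies visit at most two beliefs for each label, and two distinct beliefs are linearly
independent. This gives (H2). Three thin policies use at most three arcs for each label, so
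they part ways at no more than one node with that label. This gives (H3). Finally, under (i)
or (ii), there are $N(\cD)+1$ thin policies with affinely independent flows.
\end{proof}

\section{Nonmerging \dpomdp s and complexity of Dynamic Programming}
\label{sec:det}

We now do without resolving controls and without recorded observations. We define the
relevant models in \S\ref{sec:nonmerging} and bound their complexity in
\S\ref{sec:detbound}. In \S\ref{sec:gap}, we show that the bound fails for stochastic models.

\subsection{Definition of nonmerging \dpomdp s}
\label{sec:nonmerging}

\begin{definition}
Consider a \dpomdp. For $i\in S$, let $\XX^i_0=\{i\}$ and
$\XX^i_{t+1}=\varphi_t(\XX^i_t\times\UU)$. The \dpomdp\ is \emph{nonmerging} if, for each
$t\in\TT$, the sets $\XX^i_t$, $i\in S$, are pairwise disjoint.
\end{definition}

This is the case when the only unknown is a fixed parameter that belongs to the state, such
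as a secret word, a fault or a map; see \citet{bonet} for problems of this kind. Moreover,
every \dpomdp\ $\cD$ becomes a nonmerging one, $\cD^{\mathrm{ini}}$, when the initial state
is appended to the state. This amounts to letting the costs depend on the initial state,
which is the only source of randomness.

\subsection{Complexity analysis of nonmerging \dpomdp s}
\label{sec:detbound}

\begin{theorem}\label{th:det}
Let $\cD$ be a nonmerging \dpomdp\ such that $|\UU_t(b)|\ge2$ at every node. Then
\[
C(\cD)\ge\frac1s\sum_{t\in\TT}\sum_{b\in\cR_t}|\supp(b)|\,\bigl(|\UU_t(b)|-1\bigr).
\]
In particular, $N(\cD)/s\le C(\cD)\le N(\cD)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:det}. The proof follows the beliefs along one initial state. The other
branches of a policy can no longer be stopped. Instead, they are made to disagree with that
branch at every time, so that it can be recognized in the occupation measure.
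\end{proof}

\begin{corollary}
For every \dpomdp\ $\cD$ without admissibility constraints, with reachable beliefs $\cR_t$,
we have $C(\cD^{\mathrm{ini}})\ge(|\UU|-1)\sum_{t\in\TT}|\cR_t|/s$.
\end{corollary}

\begin{proof}
We may assume that $|\UU|\ge2$. Each belief in $\cR_t$ is a marginal of a belief of
$\cD^{\mathrm{ini}}$ reachable at time $t$, and Theorem~\ref{th:det} applies to
$\cD^{\mathrm{ini}}$.
\end{proof}

\subsection{Existence of \pomdp s with an exponential gap}
\label{sec:gap}

\begin{theorem}\label{th:gap}
For every $T\ge1$, there is a \pomdp\ $\cD$ with four states, two controls, two recorded
observations, no admissibility constraint and $s=1$, such that
\[
N(\cD)=2^T-1\qquad\text{and}\qquad C(\cD)\le2T^2-1.
\]
\end{theorem}

\begin{proof}
The state is a pair $(\xi,o)\in\{0,1\}^2$, of which $o$ is observed. It starts at $(0,0)$. At
each step, $o$ is redrawn uniformly. Then, independently and with probability $1/2$, the bit
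$\xi$ is overwritten by the new value of $o$. The control $u\in\{0,1\}$ only affects the
cost.

Let $r_t$ be the conditional probability that $\xi_t=1$. We have $r_0=0$ and
$r_{t+1}=(r_t+o_{t+1})/2$. For $t\ge1$, this gives $r_t=o_t/2+j2^{-t}$, where $(o_t,j)$ is
uniform on $\{0,1\}\times\ic{0,2^{t-1}-1}$. Hence $|\cR_t|=2^t$, $N(\cD)=2^T-1$, and
\[
\cV(L)=\sum_{t\in\TT}2^{-t}\sum_{b\in\cR_t}\min_{u\in\{0,1\}}\sum_xb(x)L_t(x,u).
\]
Fix $t\ge1$ and a label, and let $n=2^{t-1}$. Up to a linear function of $L$, the inner sum
over the beliefs with this label is $\sum_{j=0}^{n-1}\min(0,\lambda+j\mu)$, where $\lambda$
and $\mu$ are linear in $L$. The indices $j$ such that $\lambda+j\mu<0$ form an initial or a
final segment. So this sum equals
\[
\min\Bigl(\,\min_{m\in\ic{0,n}}\sum_{j=0}^{m-1}(\lambda+j\mu),\;
\min_{m\in\ic{0,n}}\sum_{j=n-m}^{n-1}(\lambda+j\mu)\Bigr).
\]
Both partial sums have the form $\lambda'r+\mu'r^2$, with $r=m/n$ and with $\lambda',\mu'$
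linear in $L$. By Lemma~\ref{lem:parabola}, each inner minimum takes $t$ comparisons. The
total is $1+\sum_{t=1}^{T-1}2(2t+1)=2T^2-1$.
\end{proof}

Thus the alternative (i)--(ii) cannot be dropped from Theorem~\ref{th:exact}, nor determinism
from Theorem~\ref{th:det}. If control $1$ of this example is turned into a stopping control,
as in Corollary~\ref{cor:stop}, then Theorem~\ref{th:exact} gives $C(\cD)=2^T-1$. The same
filter is easy for repeated guessing and hard for optimal stopping.

\section{Applications to two families of \dpomdp s}
\label{sec:applications}

We apply case (ii) of Theorem~\ref{th:exact} to Separated \dpomdp s, and case (i) to systems
made of several units.

\subsection{Separated \dpomdp s}

In a \dpomdp, a sequence of controls and observations starting at time $0$ defines a partial
mapping on $\XX$. It sends each initial state that produces these observations to the state
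reached. \citet{vessaire} call the model \emph{Separated} if two such mappings that agree at
one point agree wherever both are defined. They prove that at most $1+(2^s-s)|\XX|$ beliefs
are then reachable after time $0$. Hence
\[
C(\cD)\le(|\UU|-1)\,T\,2^s\,|\XX|.
\]
Up to a constant, no Bellman system does better on this class.

\begin{proposition}\label{pr:separated}
Let $s\ge1$, $n\ge2s$ and $T\ge2(s+n)$. There is a Separated \dpomdp\ with $2n+1$ states,
four controls, three observations and $|\supp(b_0)|=s$, such that
$C(\cD)\ge\frac14T\,2^s\,|\XX|$.
\end{proposition}

\begin{proof}
Let $\XX=(\ZZ_n\times\ZZ_2)\cup\{\dagger\}$, with $\dagger$ absorbing. Three controls
translate the group by $(0,0)$, $(1,0)$ and $(1,1)$. The fourth sends every state to
$\dagger$. All are always admissible. The observation is $\dagger$ at $\dagger$, is $1$ at
$(0,1)$, and is $0$ elsewhere. The support of $b_0$ is $\{(-j,0):j\in\ic{1,s}\}$.

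A partial mapping whose last observation is $\dagger$ takes only the value $\dagger$. Any
other one is a restriction of a translation of the group. So the model is Separated. The
fourth control is resolving, hence $C(\cD)=3\sum_t|\cR_t|$.

Fix $J\subset\ic{1,s}$ with $1\in J$. At each step $j\in\ic{1,s}$, increase the first
coordinate by one, and bring the second to $0$ if $j\in J$ and to $1$ otherwise. After step
$j$, only the trajectory from $(-j,0)$ has first coordinate $0$. If all the observations are
$0$, the remaining trajectories are thus those indexed by $J$. One more step brings the
second coordinate to $0$. Then $n-1$ steps produce any shift of the first coordinate, and one
can wait afterwards. So, for $t\ge s+n$ and $k\in\ZZ_n$, the set $\{(k-j,0):j\in J\}$ is the
support of a belief in $\cR_t$.

These $2^{s-1}n$ sets are distinct. Indeed, as $n\ge2s$, the point $(k-1,0)$ is the only
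element followed in $\ZZ_n\times\{0\}$ by $s$ consecutive points outside the set. Therefore
$C(\cD)\ge3\cdot2^{s-1}n\cdot T/2$, and we conclude with $|\XX|\le3n$.
\end{proof}

\subsection{Several units driven by one control}

Consider $s$ deterministic units $x^i_{t+1}=\varphi^i_t(x^i_t,u_t)$, with finite state sets,
known initial states and an unconstrained common control. The criterion
$\sum_t\sum_iL^i_t(x^i_t,u_t)$ is additive over the units, which invites decomposition.

\begin{proposition}\label{pr:units}
Whatever the dynamics, the least size of a Bellman system that returns the optimal value for
all costs $L^i_t$ with values in $[0,1]$ is $(|\UU|-1)\sum_{t\in\TT}n_t$, where $n_t$ is the
number of vectors $(x^1_t,\dots,x^s_t)$ reachable at time $t$.
\end{proposition}

\begin{proof}
Take for $\XX$ the disjoint union of the state sets, and for $b_0$ the uniform distribution
on the $s$ initial states. The resulting unobserved \dpomdp\ has the same value up to the
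factor $1/s$, and its reachable beliefs correspond to the reachable vectors. Apply
Theorem~\ref{th:exact}.
\end{proof}

For example, take $s$ stocks with $n$ levels, initially empty, and a control that adds one to
a chosen stock (unless it is full) or does nothing. Each time $t\ge s(n-1)$ contributes
$sn^s$ comparisons. For this problem, no decomposition by Bellman equations softens the curse
of dimensionality.

\section{Conclusion}

We have shown that, for broad classes of \pomdp s, the reachable beliefs determine the
complexity of Dynamic Programming on each model, whatever states the algorithm uses.
Table~\ref{tab:summary} collects the results. Within these classes, a model admits a small
Bellman system only if it has few reachable beliefs at which there is a choice to make.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|}
\hline
Class & Complexity & Reference\\
\hline\hline
Unobserved \pomdp & $C=N$ & Theorem~\ref{th:exact}\\
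Recorded observations, resolving controls & $C=N$ & Theorem~\ref{th:exact}\\
Nonmerging \dpomdp, $|\UU_t(b)|\ge2$ & $N/s\le C\le N$ & Theorem~\ref{th:det}\\
Separated \dpomdp, $|\UU|=4$, worst case & $C=\Theta(T2^s|\XX|)$ & Proposition~\ref{pr:separated}\\
General \pomdp & $C=O(\log^2N)$ can occur & Theorem~\ref{th:gap}\\
\hline
\end{tabular}
\caption{Least number $C$ of comparisons, against the number $N$ used with beliefs}
\label{tab:summary}
\end{table}

The lower bounds concern exact algorithms that accept all cost tables. They do not cover
approximation, special families of costs, or algorithms that subtract computed minima or
adapt their search to the costs. One deterministic case also remains open. We do not know
whether $N(\cD)$ is polynomially bounded in $C(\cD)$ and in the size of $\cD$ for every
\dpomdp, when trajectories may merge and Theorem~\ref{th:exact} does not apply.

\appendix
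\section{Appendix}
\label{sec:appendix}

We prove Theorem~\ref{th:lifting} in \S\ref{app:systems}, Theorem~\ref{th:exact} in
\S\ref{app:exact} and Theorem~\ref{th:det} in \S\ref{app:det}. The lemma used for
Theorem~\ref{th:gap} is in \S\ref{app:parabola}.

\subsection{Technical lemmata on Bellman systems}
\label{app:systems}

The first lemma is standard \citep{veinott}. For a selector $\sigma$, write
$c^\sigma=(c_{g,\sigma(g)}(L))_g$ and $W^\sigma=(I-p^\sigma)^{-1}c^\sigma$.

\begin{lemma}\label{lem:solution}
Equation~\eqref{eq:system} has a unique solution, given by $W_g=\min_\sigma W^\sigma_g$.
\end{lemma}

\begin{proof}
The matrix $(I-p^\sigma)^{-1}=\sum_{n\ge0}(p^\sigma)^n$ is nonnegative. A solution satisfies
$(I-p^\sigma)W\le c^\sigma$. Hence $W\le W^\sigma$, with equality when $\sigma$ attains the
minima. For existence, let $\sigma$ minimize $\sum_gW^\sigma_g$, and let $\tau$ attain the
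minima in~\eqref{eq:system} at $W^\sigma$. Then
$(I-p^\tau)(W^\sigma-W^\tau)=W^\sigma-c^\tau-p^\tau W^\sigma\ge0$, so $W^\tau\le W^\sigma$.
By the choice of $\sigma$ we have equality, and $W^\sigma$ is a solution.
\end{proof}

\begin{lemma}\label{lem:linear}
If a Bellman system represents $P$, then there is a system of no greater size, with linear
functions $c_{g,a}$, such that $W_{g_0}(L)=\min_{v\in P}\ip{L}{v}$ for all $L\in\RR^d$.
\end{lemma}

\begin{proof}
Keep only the actions that attain the minimum in~\eqref{eq:system} at $L^0$, and replace each
$c_{g,a}$ by its linear part. Let $W'$ be the solution of this new system, and fix $L$. For
small $\varepsilon>0$, the vector $W(L^0)+\varepsilon W'(L)$ solves the original system at
$L^0+\varepsilon L$, because the discarded actions remain strictly suboptimal. By uniqueness,
for small $\varepsilon$,
\[
W_{g_0}(L^0)+\varepsilon W'_{g_0}(L)=\min_{v\in P}\ip{L^0+\varepsilon L}{v}
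=W_{g_0}(L^0)+\varepsilon\min_{v\in P}\ip{L}{v}.\qedhere
\]
\end{proof}

For the rest of \S\ref{app:systems}, we fix a system as in Lemma~\ref{lem:linear} and view
each $c_{g,a}$ as a vector of $\RR^d$. For a selector $\sigma$, define vectors
$\alpha^\sigma_g\in\RR^d$ by
\begin{equation}\label{eq:alpha}
\alpha^\sigma_g=c_{g,\sigma(g)}+\sum_hp_{g,\sigma(g),h}\,\alpha^\sigma_h,\qquad g\in\GG.
\end{equation}
Lemma~\ref{lem:solution} gives $W_g(L)=\min_\sigma\ip{L}{\alpha^\sigma_g}$. By separation,
\[
P_g=\{\alpha\in\RR^d:\ip{L}{\alpha}\ge W_g(L)\text{ for all }L\}
\]
is the convex hull of the vectors $\alpha^\sigma_g$, and $P_{g_0}=P$. We say that $\sigma$
\emph{reaches} $g$ if there is a sequence $g_0,g_1,\dots,g_r=g$, with $r\ge0$, along which
$p_{g_j,\sigma(g_j),g_{j+1}}>0$.

\begin{lemma}\label{lem:exchange}
If two selectors $\sigma$ and $\tau$ both reach $g$, then
$\alpha^\sigma_g-\alpha^\tau_g\in E(\alpha^\sigma_{g_0},\alpha^\tau_{g_0})$.
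\end{lemma}

\begin{proof}
By~\eqref{eq:system}, if $\alpha_h\in P_h$ for all $h$, then
$c_{g',a}+\sum_hp_{g',a,h}\alpha_h\in P_{g'}$ for all $g'$ and $a\in\Act_{g'}$.

Let $\eta=\alpha^\sigma_g-\alpha^\tau_g$, and let $g_0,\dots,g_r=g$ be a sequence by which
$\tau$ reaches $g$. We have $\alpha^\tau_{g_r}+\eta\in P_{g_r}$. Suppose that
$\alpha^\tau_{g_{j+1}}+\lambda\eta\in P_{g_{j+1}}$ with $\lambda>0$. Apply the above remark
to $g'=g_j$ and $a=\tau(g_j)$, with this vector for $h=g_{j+1}$ and with $\alpha^\tau_h$ for
the other $h$. By~\eqref{eq:alpha}, we get
$\alpha^\tau_{g_j}+p_{g_j,a,g_{j+1}}\lambda\eta\in P_{g_j}$.

By backward induction, $\alpha^\tau_{g_0}+\lambda\eta\in P$ for some $\lambda>0$. In the same
way, $\alpha^\sigma_{g_0}-\lambda'\eta\in P$ for some $\lambda'>0$. Average the first point
with $\alpha^\sigma_{g_0}$ and the second with $\alpha^\tau_{g_0}$. By convexity, the claim
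follows with $\varepsilon=\min(\lambda,\lambda')/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lifting}]
As $v_k$ is a vertex of $P_{g_0}$, there is a selector $\sigma_k$ such that
$\alpha^{\sigma_k}_{g_0}=v_k$. Write $\alpha^k=\alpha^{\sigma_k}$, and let $\GG_k$ be the set
of elements of $\GG$ that $\sigma_k$ reaches.

\emph{First, we lift the differences.} Let $g\in\GG_k\cap\GG_l$. By
Lemma~\ref{lem:exchange} and (H2), there is $\zeta^{kl}_g\in Z_{kl}$ such that
\[
\Psi\zeta^{kl}_g=\Phi(\alpha^k_g-\alpha^l_g).
\]
It is unique by (H3). By (H1), we have $\zeta^{kl}_{g_0}=z_k-z_l$.

\emph{Second, we lift the vectors.} For each $g\in\bigcup_k\GG_k$, choose $j(g)$ such that
$g\in\GG_{j(g)}$. For $g\in\GG_k$, set $\hat\alpha^k_g=\zeta^{k\,j(g)}_g$. If
$g\in\GG_k\cap\GG_l$, the vector $\hat\alpha^k_g-\hat\alpha^l_g-\zeta^{kl}_g$ lies both in
$Z_{j(g)k}+Z_{kl}+Z_{l\,j(g)}$ and in the kernel of $\Psi$. By (H3),
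\begin{equation}\label{eq:cocycle}
\hat\alpha^k_g-\hat\alpha^l_g=\zeta^{kl}_g.
\end{equation}

\emph{Third, we lift the costs.} Say that $k$ uses $(g,a)$ if $g\in\GG_k$ and
$\sigma_k(g)=a$. In that case, every $h$ with $p_{g,a,h}>0$ belongs to $\GG_k$, and we set
\begin{equation}\label{eq:liftedcost}
\hat c_{g,a}=\hat\alpha^k_g-\sum_{h:\,p_{g,a,h}>0}p_{g,a,h}\,\hat\alpha^k_h.
\end{equation}
This does not depend on $k$. Indeed, suppose that $l$ also uses $(g,a)$.
By~\eqref{eq:cocycle}, the two right-hand sides differ by
$\zeta^{kl}_g-\sum_hp_{g,a,h}\zeta^{kl}_h\in Z_{kl}$. By~\eqref{eq:alpha}, the image of this
vector under $\Psi$ is $\Phi(c_{g,a}-c_{g,a})=0$, so it vanishes by (H3). We set
$\hat c_{g,a}=0$ when no index uses $(g,a)$.

\emph{Fourth, we count dimensions.} Let $y^k(g,a)$ be the entry $(g_0,g)$ of
$\sum_{n\ge0}(p^{\sigma_k})^n$ if $a=\sigma_k(g)$, and $0$ otherwise. It vanishes unless $k$
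uses $(g,a)$. Iterating~\eqref{eq:liftedcost} from the root, we obtain
\[
z_k-z_{j(g_0)}=\hat\alpha^k_{g_0}=\sum_{g,a}y^k(g,a)\,\hat c_{g,a}.
\]
Thus one affine mapping sends every $y^k$ to $z_k$. Moreover, every $y^k$ satisfies
\[
\sum_ay(h,a)-\sum_{g,a}p_{g,a,h}\,y(g,a)=\mathbf 1_{\{h=g_0\}},\qquad h\in\GG.
\]
These $|\GG|$ equations are independent, since the columns picked by a selector $\sigma$ form
the transpose of the invertible matrix $I-p^\sigma$. So all the $y^k$ lie in an affine space
of dimension $\sum_g|\Act_g|-|\GG|$, which is the size of the system. The affine hull of the
$z_k$ has at most this dimension.
\end{proof}

\subsection{Results on flows and proof of Theorem~\ref{th:exact}}
\label{app:exact}

Flows, circulations, policies and the number $N$ in~\eqref{eq:N} make sense for any
\emph{decision graph}. By this we mean finite sets $\cR_t$ with $\cR_0=\{b_0\}$, nonempty
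sets $\UU_t(b)$, and transition probabilities $q_t$, such that each node at a positive time
is a successor of some arc. The next two lemmata hold in this setting.

\begin{lemma}\label{lem:first}
Let $\zeta\ne0$ be a circulation, and let $t$ be the first time at which it does not vanish.
If $\zeta$ is nonzero on one arc of a node at time $t$, then it is nonzero on two arcs of
that node.
\end{lemma}

\begin{proof}
The equations of a circulation give $\sum_u\zeta(t,b,u)=0$ for all $b\in\cR_t$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $\pi^\circ$ be a policy. There are $N+1$ policies with affinely independent flows, each
of which differs from $\pi^\circ$ at no more than one node at each time.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of the $N$ arcs not chosen by $\pi^\circ$. For $e\in\mathcal E$,
pick arcs $(0,b_0,u_0),\dots,(t,b_t,u_t)=e$ such that each belief is a successor of the
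previous arc. Let $\pi^e$ choose these arcs and agree with $\pi^\circ$ at the other nodes.
The flow of $\pi^e$ is positive on $e$, and vanishes on every other arc of $\mathcal E$ of
time at least $t$. Restricted to $\mathcal E$ and ordered by time, these flows form a
triangular matrix with positive diagonal. The flow of $\pi^\circ$ vanishes on $\mathcal E$.
So $\pi^\circ$ and the $\pi^e$ are as required.
\end{proof}

We return to a \pomdp\ with recorded observations. Beliefs of $\cR_t$ with different labels
have disjoint supports. Recall that a policy is thin if, at each time, the beliefs it visits
have distinct labels.

\begin{lemma}\label{lem:pair}
Let $\pi$ and $\pi'$ be thin, and let $\bar z=(z^\pi+z^{\pi'})/2$. Then $\bar z$ is the only
flow $z$ such that $Mz=M\bar z$.
\end{lemma}

\begin{proof}
We use induction on $t$. Suppose that $z$ and $\bar z$ agree before time $t$.
By~\eqref{eq:flow}, they give the same mass to each node at time $t$. As $z\ge0$, both vanish
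outside the nodes visited by $\pi$ or $\pi'$. The beliefs of these nodes are linearly
independent: there are at most two for each label, and two distinct probability vectors are
not proportional. For each $u$, the equality $\sum_b(z-\bar z)(t,b,u)\,b=0$ then shows that
$z$ and $\bar z$ agree at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
We apply Theorem~\ref{th:lifting} to $P^{\cD}$. The indices are the thin policies, with the
points $v^\pi$ and $z^\pi$, and we take $\Phi=\mathrm{id}$ and $\Psi=M$. The space
$Z_{\pi\pi'}$ consists of the circulations that vanish wherever $z^\pi$ and $z^{\pi'}$ both
vanish. Then (H1) holds.

For (H2), let $\eta\in E(v^\pi,v^{\pi'})$. There are flows $z^+$ and $z^-$ such that
$Mz^\pm=M\bar z\pm\varepsilon\eta$. By Lemma~\ref{lem:pair}, their average is $\bar z$. Being
nonnegative, they vanish wherever $\bar z$ does. Hence
$\eta=M(z^+-z^-)/(2\varepsilon)\in M(Z_{\pi\pi'})$. Moreover, $Z_{\pi\pi}=\{0\}$ by
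Lemma~\ref{lem:first}. So $E(v^\pi,v^\pi)=\{0\}$, which means that $v^\pi$ is a vertex.

For (H3), let $\zeta\ne0$ be a circulation carried by the arcs on which one of three thin
policies has positive flow. Let $t$ be the first time at which $\zeta$ does not vanish, and
let $\zeta(t,b,u)\neq0$. At time $t$, at most three of these arcs belong to nodes with the
label of $b$. By Lemma~\ref{lem:first}, two of them belong to $b$, and so $\zeta$ vanishes at
every other node with this label. For $x\in\supp(b)$, we get
$(M\zeta)(t,x,u)=b(x)\zeta(t,b,u)\ne0$.

It remains to find $N(\cD)+1$ thin policies with affinely independent flows. In case (i),
each arc has one successor. Every policy is then thin, and Lemma~\ref{lem:span} applies. In
case (ii), let $\pi^\circ$ choose a resolving control at each node, and let $\pi$ be one of
the policies of Lemma~\ref{lem:span}. Suppose that $\pi$ visits two distinct beliefs with the
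same label $o$ at time $t+1$. Neither is a successor of a resolving control. So both are
successors of the single arc $(t,b,u)$ at which $\pi$ departs from $\pi^\circ$ at time $t$.
Then both equal $\theta_t(b,u,o)$, a contradiction. Hence $\pi$ is thin.

Theorem~\ref{th:lifting} now gives $C(\cD)\ge N(\cD)$, and Equation~\eqref{eq:dp} gives the
reverse inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:det}}
\label{app:det}

Let $\cD$ be as in Theorem~\ref{th:det}. By induction on $t$, each $b\in\cR_t$ has the form
\[
b=\frac1{b_0(J)}\sum_{j\in J}b_0(j)\,\delta_{x^j},\qquad
\emptyset\ne J\subset S,\quad x^j\in\XX^j_t.
\]
As the sets $\XX^j_t$ are disjoint, the support of $b$ determines $b$ and the set $J=J(t,b)$,
and $|J|=|\supp(b)|$. Under a control, the observations split $J$ into classes $J'$. Each
class gives one successor, with probability $b_0(J')/b_0(J)$. Consequently, at each time, the
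sets $J(t,b)$ of the nodes visited by a policy partition $S$, and its flow gives these nodes
the masses $b_0(J(t,b))$. In particular, the visited beliefs have disjoint supports.

\paragraph{Conditioning on an initial state.}
Fix $i\in S$. Let $\Gamma^i$ be the decision graph made of the nodes such that $i\in J(t,b)$,
with all their arcs. In $\Gamma^i$, an arc leads with probability one to its only successor
whose set contains $i$. The flow of a policy of $\Gamma^i$ is the indicator
$\mathbf 1_\gamma$ of a path $\gamma=(t,b_t,u_t)_{t\in\TT}$. For a flow $z$ of $\cD$, define
\[
z^i(t,b,u)=\frac{z(t,b,u)}{b_0(J(t,b))}\qquad\text{when } i\in J(t,b).
\]
Every predecessor of a node of $\Gamma^i$ is in $\Gamma^i$. Dividing~\eqref{eq:flow} by
$b_0(J(t+1,b'))$ thus shows that $z^i$ is a flow of $\Gamma^i$. For
$v\in\RR^{\TT\times\XX\times\UU}$ and for a function $\zeta$ on the arcs of $\Gamma^i$, let
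\[
(\Phi v)(t,u)=\frac1{b_0(i)}\sum_{x\in\XX^i_t}v(t,x,u),\qquad
(\Psi\zeta)(t,u)=\sum_b\zeta(t,b,u).
\]
Then every flow $z$ of $\cD$ satisfies
\begin{equation}\label{eq:commute}
\Phi Mz=\Psi z^i.
\end{equation}
Summing over $u$, we see that each $v\in P^{\cD}$ has mass $b_0(i)$ on
$\{t\}\times\XX^i_t\times\UU$. This holds for all $i$ and $t$, so $P^{\cD}$ lies in a product
of simplices. For a policy $\pi$, the vector $v^\pi$ puts each of these masses on a single
coordinate. It is therefore a vertex of $P^{\cD}$.

\paragraph{Marking a path.}
To a path $\gamma=(t,b_t,u_t)_{t\in\TT}$ of $\Gamma^i$, we associate a policy of $\cD$. It
plays $u_t$ at $(t,b_t)$, and a control different from $u_t$ at every other node of time $t$.
This is possible as $|\UU_t(b)|\ge2$. Let $v_\gamma$ be its occupation measure. Its flow $z$
satisfies $z^i=\mathbf 1_\gamma$, so that $\Phi v_\gamma=\Psi\mathbf 1_\gamma$.

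\begin{lemma}\label{lem:marked}
Let $\gamma$ and $\gamma'$ be paths of $\Gamma^i$. If a flow $z$ of $\cD$ satisfies
$Mz=(v_\gamma+v_{\gamma'})/2$, then $z^i=(\mathbf 1_\gamma+\mathbf 1_{\gamma'})/2$.
\end{lemma}

\begin{proof}
Write $\gamma'=(t,b'_t,u'_t)_{t\in\TT}$, and suppose that the equality holds before time $t$.
View $z^i(t,\cdot,\cdot)$ as a distribution on pairs $(b,u)$. By the flow equations, its
first marginal is $(\delta_{b_t}+\delta_{b'_t})/2$. By~\eqref{eq:commute}, its second
marginal is $(\delta_{u_t}+\delta_{u'_t})/2$. If $b_t=b'_t$ or $u_t=u'_t$, the marginals
determine the distribution, and the equality holds at time $t$.

Otherwise, $b_t$ and $b'_t$ have different supports. By symmetry, we may assume that there is
$x\in\supp(b_t)\setminus\supp(b'_t)$. The policy of $\gamma'$ plays $u'_t$ only at $b'_t$, so
$v_{\gamma'}(t,x,u'_t)=0$. The policy of $\gamma$ visits no belief other than $b_t$ that
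charges $x$ at time $t$, and it plays $u_t\ne u'_t$ there. So $v_\gamma(t,x,u'_t)=0$ too.
Hence $(Mz)(t,x,u'_t)=0$, and $z^i(t,b_t,u'_t)=0$. Together with the marginals, this forces
$z^i(t,b_t,u_t)=z^i(t,b'_t,u'_t)=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
We apply Theorem~\ref{th:lifting} to the vertices $v_\gamma$ and the points
$\mathbf 1_\gamma$, with the above $\Phi$ and $\Psi$. The space $Z_{\gamma\gamma'}$ consists
of the circulations of $\Gamma^i$ carried by $\gamma\cup\gamma'$. Then (H1) holds.

For (H2), let $\eta\in E(v_\gamma,v_{\gamma'})$, and let $z_\pm$ be flows such that
$Mz_\pm=(v_\gamma+v_{\gamma'})/2\pm\varepsilon\eta$. Lemma~\ref{lem:marked} applies to their
average, so the nonnegative flows $z^i_\pm$ are carried by $\gamma\cup\gamma'$.
By~\eqref{eq:commute},
$\Phi\eta=\Psi(z^i_+-z^i_-)/(2\varepsilon)\in\Psi(Z_{\gamma\gamma'})$.

For (H3), let $\zeta\ne0$ be a circulation carried by three paths, and let $t$ be the first
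time at which it does not vanish. The paths have at most three arcs at time $t$. By
Lemma~\ref{lem:first}, $\zeta$ is nonzero at a single node $(t,b)$ of that time. Hence
$(\Psi\zeta)(t,\cdot)=\zeta(t,b,\cdot)\ne0$.

Theorem~\ref{th:lifting} and Lemma~\ref{lem:span}, the latter applied to $\Gamma^i$, give
\[
C(\cD)\ge\sum_{(t,b):\,i\in J(t,b)}\bigl(|\UU_t(b)|-1\bigr).
\]
The theorem follows by averaging over $i\in S$.
\end{proof}

\subsection{Complementary result on quadratic functions}
\label{app:parabola}

The next lemma is a form of the dyadic construction of the parabola in \citet{yarotsky}; see
\citet{hundrieser} for input-convex networks. We claim no novelty for it, and give a proof
because we need both signs of $\mu$.

\begin{lemma}\label{lem:parabola}
Let $D_k=2^{-k}\ZZ\cap[0,1]$, with $k\ge0$. The function
$(\lambda,\mu)\mapsto\min_{r\in D_k}(\lambda r+\mu r^2)$ can be computed on $\RR^2$ from
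linear functions, with sums, positive scalings and $k+1$ binary minima.
\end{lemma}

\begin{proof}
Let $\psi(r)=\lambda r+\mu r^2$. Set $f_0=\min(\psi(0),\psi(1))$, $h_0=\psi(1/2)$ and
\[
f_{j+1}=\min(f_j,h_j),\qquad h_{j+1}=\tfrac12(f_j+h_j)-4^{-(j+2)}\mu.
\]
Computing $f_k$ takes $k+1$ minima. We check that $f_k=\min_{D_k}\psi$.

Suppose that $\mu\ge0$. We show by induction that $f_j$ and $h_j$ are the minima of $\psi$ on
$D_j$ and on $D_{j+1}\setminus D_j$. The step for $f_{j+1}$ is immediate. For $r\in D_j$ and
$r'\in D_{j+1}\setminus D_j$, we have
\[
\tfrac12\bigl(\psi(r)+\psi(r')\bigr)-4^{-(j+2)}\mu
=\psi\Bigl(\frac{r+r'}2\Bigr)+\frac\mu4\bigl((r-r')^2-4^{-(j+1)}\bigr).
\]
The midpoint lies in $D_{j+2}\setminus D_{j+1}$. The last term is nonnegative, and vanishes
when $r$ and $r'$ are neighbors in $D_{j+1}$. Every point of $D_{j+2}\setminus D_{j+1}$ is
the midpoint of two such neighbors. This gives the step for $h_{j+1}$.

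Suppose that $\mu<0$. Then $\psi$ is concave, so its minimum on $D_k$ is $f_0$, and
$h_0\ge f_0$. By induction, $f_j=f_0$ and $h_j\ge f_0$ for all $j$.
\end{proof}

\end{document}
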